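# Which Damping Governs a Hybrid Heavy Ball? A Threshold for Reset Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hybrid-inspired Heavy-Ball Method of Le and Teel uses a damping $\underline K$ while the objective decreases and a larger damping $\overline K$ while it increases. Their Hybrid Heavy-Ball Method uses one damping $K$ and resets the momentum instead. We ask which of the two coefficients sets the worst-case exponential rate on $\mu$-strongly convex objectives with $L$-Lipschitz gradient, and how the reset method should be damped. Both answers are determined by $K_\star=\mu^{1/3}L^{1/6}$. For coefficients between $\sqrt\mu$ and $\sqrt L$, the rate of the switched system has order $\mu/\underline K$ if both exceed $K_\star$, and order $\mu/\overline K$ if both lie below it. The best rate of the reset method has order $\mu^{2/3}L^{-1/6}$ and is attained only when $K$ has order $K_\star$, so this method should be overdamped. With the classical damping $\sqrt\mu$, its rate is at most of order $\mu^{3/4}L^{-1/4}$.

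## I. Introduction

Momentum resets are meant to protect an optimization algorithm against a poor choice of damping. The damping is kept small, and feedback removes momentum whenever the state moves uphill [1]. Le and Teel [2] gave two continuous-time forms of this idea. The Hybrid Heavy-Ball Method (HHBM) sets the momentum to zero. The Hybrid-inspired Heavy-Ball Method (HiHBM) switches to a larger damping, and was developed further in [3], [4]. For either design, one would like to know when the feedback can itself slow the system down.

The existing analyses do not settle this. The continuous-time rate in [2] is conditional on a matrix inequality and concerns quadratic objectives. For general strongly convex objectives, the guarantees we know for state-triggered resets are non-accelerated [5]–[7]. For example, [7] obtains a factor $(1+\mu/L)^{-1}$ per reset, for a different trigger. Accelerated rates are available when resets are scheduled on the time scale $1/\sqrt\mu$, with randomization or averaging [8], [9]. For Nesterov's differential equation, gradient restart converges linearly on quadratics [10] but may never be activated on other objectives [11]. Our concern is the opposite one, namely feedback that is activated too often.

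We show that a threshold $K_\star$, lying between the natural frequencies $\sqrt\mu$ and $\sqrt L$, decides the matter. Above it, no objective can exploit the feedback to change the order of the rate. Below it, an objective can sustain a small transverse oscillation that keeps triggering the feedback. Measured in units of $1/\sqrt L$, the best time constant of HHBM is then of order $(L/\mu)^{2/3}$. To our knowledge, this is the first guarantee for HHBM on this class that improves on the order $L/\mu$. The classical damping does strictly worse, with a time constant of order at least $(L/\mu)^{3/4}$.

Section III proves the guarantees, using an energy measured in a moving frame. Section IV constructs slow solutions by prescribing a trajectory and then fitting an objective to it. This strategy is familiar from [11], [12], and the fitting uses convex interpolation [13], [14]. Section V combines the bounds and states what remains open.

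## II. Problem Setting and Overview

**Assumption II.1.** The objective $\phi:\mathbb R^n\to\mathbb R$ belongs to $\mathcal F_{\mu,L}$, that is, it is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The dimension $n$ is arbitrary.

Let $q^*$ be the minimizer and $\phi^*$ the minimum. For a state $(q,p)$, write
$$g:=\nabla\phi(q),\qquad \Pi:=\langle g,p\rangle,\qquad H:=\phi(q)-\phi^*+\tfrac12|p|^2 .$$
The three systems of [2] share the flow
$$\dot q=p,\qquad \dot p=-\kappa p-g. \tag{1}$$

- In HB($K$), $\kappa=K$.
- In HiHB($\underline K,\overline K$), $\kappa=\underline K$ if $\Pi<0$, $\kappa=\overline K$ if $\Pi>0$, and $\kappa\in[\underline K,\overline K]$ if $\Pi=0$.
- In HHB($K$), $\kappa=K$ and there is a timer with $\dot\tau=1$. Flow is allowed when $\tau\le\underline T$ or $\Pi\le0$. The reset $(q,p,\tau)^+=(q,0,0)$ is allowed when $\tau\ge\underline T$ and $\Pi\ge0$. We assume $0<\underline T\le 1/(2\sqrt L)$.

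For HiHB, we also write $K$ for $\underline K$. The *worst-case rate* $R$ of a system is the supremum of the $\alpha\ge0$ for which $e^{\alpha t}H(t)/H(0)$ is bounded uniformly over all objectives, all solutions with $H(0)>0$, and all $t\geq0$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $A\asymp B$ for $cB\le A\le CB$.

**Theorem II.1.** Let $K_\star:=\mu^{1/3}L^{1/6}$.

1. For HiHB($\underline K,\overline K$) with $\sqrt\mu\le\underline K\le\overline K\le\sqrt L$,
$$\begin{aligned}
&R\asymp\mu/\underline K &&\text{if } K_\star\le\underline K,\\
&R\asymp\mu/\overline K &&\text{if } \overline K\le K_\star,\\
&c\max\{\mu/\overline K,\ \underline K^2/\sqrt L\}\le R\le C\mu/K_\star &&\text{otherwise.}
\end{aligned}$$
2. For HHB($K$),
$$\begin{aligned}
&R\asymp\mu/K &&\text{if } K_\star\le K,\\
&cK^2/\sqrt L\le R\le C\sqrt{\mu K}\,L^{-1/4} &&\text{if } \sqrt\mu\le K\le K_\star,\\
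&R\le C\mu^{3/4}L^{-1/4} &&\text{if } K\le\sqrt\mu .
\end{aligned}$$

We begin with two elementary facts.

**Lemma II.1.** For each of the three systems with $K>0$, $R\le\min\{K,4\mu/K\}$.

*Proof.* Take $\phi=\frac\mu2|q|^2$ on $\mathbb C\cong\mathbb R^2$ and $q=e^{\lambda t}$, where $\lambda$ is a root of $\lambda^2+K\lambda+\mu$ with largest real part. Then $\Pi<0$ at all times, so the feedback never acts. Moreover, $2|\operatorname{Re}\lambda|\le\min\{K,4\mu/K\}$. ∎

**Lemma II.2.** After a reset of HHB at a point other than $q^*$, $\Pi<0$ for the next $1/(2\sqrt L)$ units of time. Hence $\Pi\le0$ at all times after the first reset.

*Proof.* Follow the flow from rest on $[0,1/(2\sqrt L)]$, and let $G$ be the maximum of $|g|$ there. Then $|q(t)-q(0)|\le Gt^2/2$, so $|g(t)-g(0)|\le G/8$, and therefore $|g(t)-g(0)|\le|g(0)|/7$. It follows that $\Pi(t)=-\int_0^te^{-K(t-s)}\langle g(t),g(s)\rangle\,ds<0$. At later times, flow is allowed only if $\Pi\le0$. ∎

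## III. Guaranteed Exponential Rates

Throughout this section, $K\ge\sqrt\mu$. Given a solution, define
$$a(0)=1/K,\qquad \dot a=1-\kappa a,\qquad a^+=0\ \text{ at resets.}$$
Then $0\le a\le1/K$. With $a^-$ denoting the value just before a reset, let
$$S(t):=\int_0^ta,\qquad D(t):=\int_0^t(\kappa-K)a+\sum_{\text{resets up to }t}a^- .$$
The quantity $D$ measures the time lost to the feedback. Integrating the equation for $a$ gives
$$t\le KS(t)+D(t). \tag{2}$$
We show that $H$ decays exponentially in each of $S$ and $D$. The first estimate adapts a standard Lyapunov function [15].

**Lemma III.1.** $H(t)\le Ce^{-\mu S(t)/4}H(0)$.

*Proof.* Take $q^*=0$, $\lambda=\mu/4$ and $\xi=p+\lambda aq$, and let
$$V=\phi(q)-\phi^*-\tfrac\lambda2|q|^2+\tfrac12|\xi|^2 .$$
Since $\phi(q)-\phi^*\ge2\lambda|q|^2$ and $\lambda a^2\le\frac14$, we have $V\asymp H$. A reset sets $\xi$ to zero and so does not increase $V$. During flow,
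$$\dot V=-\lambda a\langle g-\lambda q,q\rangle-\kappa|\xi|^2+\lambda a\langle p,\xi\rangle .$$
Here $\langle g,q\rangle\ge\phi(q)-\phi^*+2\lambda|q|^2$, $\langle p,\xi\rangle\le\frac32|\xi|^2+\frac\lambda8|q|^2$, and $\kappa\ge4\lambda a$. Hence $\dot V\le-\lambda aV$. ∎

For the second estimate, rescale time so that $L=1$, and assume $\kappa\le1$. Let $\Lambda:=2/K^2$, so that $\Lambda\ge2$ and $a/\Lambda\le K/2\le\frac12$. Fix a final time $t_f$ with $H(t_f)>0$, and solve
$$\dot z=a(z-q)/\Lambda$$
backward from a value $z(t_f)$ chosen below. Define
$$u:=\frac{z-q}{\Lambda},\qquad w:=p-au,\qquad U:=\phi(q)-\phi(z)-\frac\Lambda2|u|^2+\frac12|w|^2 .$$
Thus $w$ is the momentum relative to a frame that moves with $z$. Also define
$$r:=\frac{\phi(q)-\phi(z)}{\Lambda},\qquad \sigma:=-\langle g,u\rangle,\qquad b:=\langle\nabla\phi(z)-g,u\rangle .$$
Convexity gives $r\le\sigma\le r+b$. With $\tilde\kappa:=\kappa-a/\Lambda\in[\kappa/2,\kappa]$, direct calculation gives
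$$\dot u=-w/\Lambda,\qquad \dot w=-g-u-\tilde\kappa w,\qquad \langle g,w\rangle=\Pi+a\sigma, \tag{3}$$
$$\dot U=-ab-\tilde\kappa|w|^2,\qquad U^+=U-\tfrac12|w|^2\ \text{ at resets.} \tag{4}$$
In particular, $U$ is nonincreasing.

The choice $z(t_f)=q(t_f)$ gives $U(t_f)=\frac12|p|^2$. The choice $z=q+\vartheta(q^*-q)$ at $t_f$, with $\vartheta=\mu/K^2\le1$, gives $U(t_f)\ge\frac\vartheta2(\phi(q)-\phi^*)$. We take the better of the two. Using $a^2\le\Lambda/2$ at time zero, we obtain
$$0<\frac{\mu}{4K^2}H(t_f)\le U(t_f)\le U(0)\le2H(0). \tag{5}$$

The next lemma says that the feedback cannot act without a definite loss in $U$.

**Lemma III.2.** Let $I=[T-\frac14,T]\subset[0,t_f]$ be an interval of flow on which $a\ge\frac15$, with values at $T$ taken before any reset. Suppose that $\Pi(T)\ge0$ and that, for some $k\in(0,1]$, $\kappa\ge k$ almost everywhere on $I\cap\{\Pi>0\}$. Then, with $\Delta:=U(T-\frac14)-U(T)$,
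$$a(T)\,U(T)/\Lambda\le C\left(|w(T)|^2+\Delta/k\right).$$

*Proof.* Let $M$ and $G$ be the maxima of $|w|$ and $|g|$ on $I$, and set
$$Y:=a(T)\left(U(T)/\Lambda+\tfrac12|u(T)|^2\right),\qquad Z:=|w(T)|^2+\Delta/k .$$
We show that $Y\le CZ$.

On $I$, we have $|\dot a|\le6a$, so $a\asymp a(T)$. We also have $|u-u(T)|\le M/(4\Lambda)$ and $0<U\le U(T)+\Delta$. The identity
$$r=U/\Lambda+\tfrac12|u|^2-|w|^2/(2\Lambda) \tag{6}$$
therefore gives $a|r|\le C(Y+Z)+M^2/4$. Since $|\sigma|\le|r|+b$ and $\int_Iab\le\Delta$, it follows that
$$\int_Ia|\sigma|\le C(Y+Z)+\frac{M^2}{16}. \tag{7}$$
Similarly, $\int_I|u||w|\le CY+M^2/4$.

First, we bound $M$. By (3),
$$\tfrac{d}{dt}\tfrac12|w|^2=-\langle g,w\rangle-\langle u,w\rangle-\tilde\kappa|w|^2 .$$
Where $\Pi\le0$, we have $\langle g,w\rangle\le a|\sigma|$. On $I\cap\{\Pi>0\}$, (4) bounds the integral of $|w|^2$ by $2\Delta/k$, so the integral of $|\langle g,w\rangle|$ is at most $G\sqrt Z$. Integrating from a maximizer of $|w|$ to $T$ gives $\frac12M^2\le C(Y+Z)+G\sqrt Z+\frac5{16}M^2$. Thus
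$$M^2\le C\left(Y+Z+G\sqrt Z\right). \tag{8}$$

Next, we bound $G$. For $s,t\in I$, the vector $q(t)-q(s)=\int_s^t(w+au)$ differs from $\left(\int_s^ta\right)u(s)$ by at most $M$. Since $\phi$ is convex with $1$-Lipschitz gradient,
$$\begin{aligned}
\tfrac12|g(t)-g(s)|^2&\le\phi(q(t))-\phi(q(s))-\langle g(s),q(t)-q(s)\rangle\\
&\le\int_I|\Pi|+Ca(s)|\sigma(s)|+GM .
\end{aligned}$$
Let $\bar g$ be the mean of $g$ on $I$. Average over $s$, and use (7) together with $|\Pi|\le GM+a|\sigma|$. This gives
$$|g(t)-\bar g|^2\le C(GM+M^2+Y+Z).$$
Integrating the equation for $\dot w$ gives $|\bar g|\le C(M+\sqrt Y)$. Hence $G^2\le C(M^2+Y+Z)$, and (8) yields $G^2\le C(Y+Z)$.

Finally, at time $T$, (3) and (6) give
$$G\sqrt Z\ge\langle g,w\rangle\ge a\sigma\ge ar\ge Y-Z .$$
Therefore $Y\le Z+C\sqrt{(Y+Z)Z}$, which implies $Y\le CZ$. ∎

**Theorem III.1.** Let $\sqrt\mu\le K\le\overline K\le\sqrt L$. Every solution of HHB($K$) or HiHB($K,\overline K$) satisfies
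$$H(t)\le C\,\frac{K^2}{\mu}\exp\left(-c\min\left\{\frac\mu K,\frac{K^2}{\sqrt L}\right\}t\right)H(0).$$

*Proof.* Take $L=1$ and $t=t_f$, and let $W:=-\log U$, which is nondecreasing. We claim that
$$D(t_f)/\Lambda\le C\left(1+W(t_f)-W(0)\right). \tag{9}$$
We use the inequality $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$.

For HiHB, we have $a\ge1/\overline K\ge1$. At almost every $T\ge\frac14$ with $\kappa(T)>K$, Lemma III.2 applies with $k=\overline K$. Multiply its conclusion by $(\kappa-K)/U(T)$. Since $(\kappa-K)a/\Lambda\le\frac12$ in any case, and $\kappa|w|^2/U\le2\dot W$, we obtain
$$(\kappa-K)a/\Lambda\le C\left(\dot W(T)+W(T)-W(T-\tfrac14)\right).$$
Integration over $T$ proves (9). The interval $[0,\frac14]$ contributes at most $\frac18$.

For HHB, the first reset contributes at most $\frac12$ to $D/\Lambda$. By Lemma II.2, each later reset time $T$ is preceded by at least $\frac12$ unit of flow with $\Pi\le0$. On the last quarter unit, $a\ge1-e^{-1/4}>\frac15$. Lemma III.2 with $k=1$, the jump relation in (4), and the bound $a^-/\Lambda\le\frac12$ give
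$$a^-/\Lambda\le C\left(W(T^+)-W(T-\tfrac14)\right).$$
These intervals are disjoint, so summation proves (9).

By (5) and (9), $H(t)\le C(K^2/\mu)e^{-cK^2D(t)}H(0)$. By (2), either $D(t)\ge t/2$ or $S(t)\ge t/(2K)$. In the second case, apply Lemma III.1. ∎

The two exponents in Theorem III.1 coincide at $K=K_\star$. The next section shows that this threshold is not an artifact of the proof.

## IV. Slow Solutions

We fix a small $\delta>0$, then a large $\Gamma$, and then a small $\varepsilon_0>0$. Let $0<\varepsilon\le\varepsilon_0$ and $N:=\lceil\delta/\varepsilon\rceil$. Until the rescaling step that ends each construction, the constants $c$, $C$ and those in $O(\cdot)$ are independent of $\delta$, $\Gamma$ and $\varepsilon$.

For times $s,t\ge0$ in either order, write $d=|t-s|$ and $\Delta y=y(t)-y(s)$.

### A. Fitting an objective to a trajectory

For a curve $y$ with a proposed gradient $f$, define
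$$B_y(s,t):=\int_s^t\langle f(r)-f(s),\dot y(r)\rangle\,dr .$$
This would be the Bregman divergence if $f$ were a gradient along $y$. It is additive over orthogonal components.

**Lemma IV.1.** Let $0<m\le1$, $M\ge8$ and $0<\alpha\le1/N$. Let $q=(x,y)$ and $g=(mx,f)$ be locally Lipschitz curves, where $x=x_0X$ is scalar and $X$ is positive and nonincreasing with $X(0)=1$. Suppose that:

1. $\log(X(s)/X(t))\asymp\alpha(t-s)$ for $t\ge s+1$, and $mx_0^2\alpha^2N^2\ge\Gamma\delta^2$;
2. $|y|+|f|\le CX$;
3. for $d\le N$, we have $|B_y(s,t)|\le CX(s)^2$ and
$$B_y(s,t)+\tfrac m4|\Delta x|^2\ge\tfrac m8|\Delta y|^2+\tfrac1M|\Delta f|^2 . \tag{10}$$

If $\Gamma\delta^2$ is large enough, there exists $\phi\in\mathcal F_{m/8,2M}$, minimized at the origin, with $\nabla\phi(q(t))=g(t)$ for all $t$.

*Proof.* We first extend (10) to $d>N$. Let $\bar X=\max\{X(s),X(t)\}$ and $\ell=\min\{d,1/\alpha\}/N\ge1$. By conditions 2 and 3, the integral of $\langle f,\dot y\rangle$ over an interval of length at most $N$ is $O(X^2)$, with $X$ evaluated at its left end. Summing over such intervals and using the decay of $X$ gives $|B_y|\le C\ell\bar X^2$. Condition 1 gives $\frac m4|\Delta x|^2\ge c\,\Gamma\delta^2\ell^2\bar X^2$. The right side of (10) is $O(\bar X^2)$, so (10) holds.

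Now add $B_x=\frac m2|\Delta x|^2$. With $\nu=m/8$, we obtain $B_q\ge\nu|\Delta q|^2+|\Delta g|^2/M$ for all $s,t$. Set $\tilde g=g-\nu q$ and $F(t)=\int_0^t\langle\tilde g,\dot q\rangle$. Then
$$F(t)-F(s)-\langle\tilde g(s),\Delta q\rangle=B_q-\tfrac\nu2|\Delta q|^2\ge\tfrac1{2M}|\Delta\tilde g|^2 .$$
This is the interpolation condition of [13], [14], and we recall why it suffices. The function
$$\Psi(v):=\sup_{t\ge0}\left\{\langle v,q(t)\rangle-F(t)+\tfrac1{2M}|v-\tilde g(t)|^2\right\}$$
is closed and $1/M$-strongly convex. At $v=\tilde g(s)$ the supremum is attained at $t=s$, so $q(s)\in\partial\Psi(\tilde g(s))$. Thus the conjugate $\Psi^*$ has an $M$-Lipschitz gradient that equals $\tilde g(s)$ at $q(s)$. Take $\phi=\Psi^*+\frac\nu2|\cdot|^2$. Since $q(t)\to0$ and $g(t)\to0$, its minimizer is the origin. ∎

If this curve solves one of our systems, then $H\ge\frac m{16}x_0^2X^2$, and hence $R\le C\alpha$.

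In both constructions below, $y$, $f$ and their first derivatives are $O(X)$. Therefore, when $m$ and $1/M$ are small, (10) holds for every pair with $d\le N$ that satisfies
$$B_y(s,t)\ge cX(s)^2\min\{1,d^2\}. \tag{11}$$

### B. Switched damping

The objective in this subsection maintains an oscillation that makes $\Pi$ reach zero whenever the speed exceeds a fixed level.

**Theorem IV.1.** For HiHB($\underline K,\overline K$) with $\sqrt\mu\le\underline K\le\overline K$,
$$R\le C\mu/\min\{\overline K,K_\star\}.$$

*Proof.* We first work in units in which $\underline K\le\varepsilon/2$ and $\overline K\ge\varepsilon/\delta$. Set
$$\alpha=\Gamma\varepsilon^2,\qquad m=\alpha\varepsilon,\qquad x_0^2=\frac1{m\alpha},\qquad k=\min\{\overline K,\delta\}.$$
We take $\varepsilon_0$ small enough that $\alpha\le\varepsilon/10$ and $\varepsilon\le\delta^3$.

*Step 1: the curve.* In the real inner product space $\mathbb R\times\mathbb C^N$, let
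$$Y(\theta)=\left(\sqrt2\sin\theta,\ N^{-1/2}\big(e^{i(1+j/N)\theta}\big)_{j=1}^N\right).$$
Then $Y''=-QY$ for a constant diagonal $Q$ with entries in $[1,4]$, and $\langle QY,Y'\rangle=\sin2\theta$. Moreover,
$$|Y(\theta+\beta)-Y(\theta)|^2\ge c\min\{1,\beta^2\}\qquad\text{for }|\beta|\le\pi N. \tag{12}$$
For $|\beta|\le3$, this holds term by term in $\mathbb C^N$. For $3\le|\beta|\le\pi N$, it follows from
$$\Big|\frac1N\sum_je^{i(1+j/N)\beta}\Big|\le\frac1{N\sin(3/(2N))}\le0.7 .$$

Let $\theta(0)=0$ and $v(0)=1$, and let
$$\dot\theta=v,\qquad\dot v=\varepsilon+\alpha v^2-\kappa v. \tag{13}$$
Define
$$X=e^{-\alpha\theta},\qquad y=XY(\theta),\qquad f=X\left[(v^2Q+m)Y-(\varepsilon-\alpha v^2)Y'\right].$$
For any $\kappa(\cdot)$, differentiation shows that $q=(x_0X,y)$ and $g=(mx_0X,f)$ satisfy $\ddot q+\kappa\dot q+g=0$. Also,
$$\Pi=X^2v\,h(\theta,v),\qquad h=v^2\sin2\theta-1+O(\varepsilon).$$
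The error term and its first derivatives are $O(\varepsilon)$ for $0\le v\le2$.

We close the loop in (13) by taking $\kappa=\underline K$ if $h<0$, $\kappa=k$ if $h>0$, and $\kappa\in[\underline K,k]$ if $h=0$. This inclusion is upper semicontinuous with compact convex values, so it has a solution [16]. The bounds below show that the solution exists for all time.

*Step 2: the speed stays near one.* If $v\le1-C\varepsilon$, then $h<0$ and $\dot v>0$. Hence $v\ge1-C\varepsilon$.

For the upper bound, let $\vartheta=C_1(\varepsilon+(\varepsilon/k)^2)$, with $C_1$ a large absolute constant. While $v\le2$, we have $dv/d\theta\le2\varepsilon-\kappa$. Suppose that $v\ge1+\vartheta$ on a $\theta$-interval of length $\pi$. Then $h>0$ on a subset of length at least $\sqrt\vartheta$, so $v$ changes over the interval by at most $2\pi\varepsilon-k\sqrt\vartheta<0$. Excursions above $1+\vartheta$ are therefore shorter than $\pi$, and $v\le1+\vartheta+2\pi\varepsilon$.

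In particular, $|v-1|\le C\delta^2$. Since $-C\delta\le\dot v\le2\varepsilon$, it follows that
$$\Big|\int_s^t|\dot v|\,\Big|\le C\delta\min\{1,d\}\qquad\text{for }d\le N. \tag{14}$$

If $k=\overline K$, then $\kappa$ obeys the switching law of HiHB. Otherwise $k=\delta$ and $|v-1|\le C\varepsilon$. In that case, $h>0$ forces $|\cos2\theta|\le C\sqrt\varepsilon$, and hence $\dot h\le-\delta+C\sqrt\varepsilon<0$. Since $h<0$ initially, $h\le0$ at all times, and $\kappa$ again obeys the switching law.

*Step 3: interpolation.* Conditions 1 and 2 of Lemma IV.1 hold. For $d\le N$, put $\varrho=X/X(s)$, and regard $Y$ as a function of time. Up to an error $O(\varepsilon\min\{d,d^2\})$, the ratio $B_y/X(s)^2$ equals
$$\begin{aligned}
\tfrac12v(s)^2\langle\Delta Y,Q\Delta Y\rangle&+\int_s^t\left(\varrho^2v^2-v(s)^2\right)\langle QY,\dot Y\rangle\\
&-v(s)^2\int_s^t(\varrho-1)\langle QY(s),\dot Y\rangle .
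\end{aligned}$$
In each integral, the first factor vanishes at $s$ and has total variation $O(\delta\min\{1,d\})$, by (14). The second factor is the derivative of a function whose oscillation is $O(\min\{1,d\})$. Integration by parts bounds both integrals by $C\delta\min\{1,d^2\}$.

Hence $|B_y|\le CX(s)^2$, and (12) gives (11) for small $\delta$. Lemma IV.1 applies with $M$ an absolute constant. We obtain an objective in $\mathcal F_{m/8,2M}$ and the bound $R\le C\alpha$.

*Step 4: rescaling.* We now treat $\delta,\Gamma,\varepsilon_0$ as absolute constants. Multiplying the objective by $\lambda^2$ and speeding up time by $\lambda$ multiplies dampings and rates by $\lambda$. Given the original parameters, let $k_0=c_1\min\{\overline K,K_\star\}$, and choose
$$\varepsilon=\frac{8\mu}{\Gamma k_0^2},\qquad\lambda=\frac{k_0}{\varepsilon}.$$
Then $\lambda^2m/8=\mu$. For small $c_1$, we also have $2M\lambda^2\le L$ and $\overline K/\lambda\ge\varepsilon/\delta$.

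If $k_0\ge C_2\underline K$ with $C_2$ large, then $\varepsilon\le\varepsilon_0$ and $\underline K/\lambda\le\varepsilon/2$. The construction then gives $R\le C\lambda\alpha\le C\mu/k_0$. If $k_0<C_2\underline K$, Lemma II.1 gives the same bound. ∎

### C. Hard resets

A reset destroys the kinetic energy of an oscillation, so we now use an oscillation that is at rest at every reset. Such a motion would normally retrace its path. We prevent this with a spiral that leaves each resting point in a new plane, a device suggested by the nonuniqueness phenomena in [17]. The resulting slack in the convexity inequalities lets the objective replace the little energy that is lost.

**Theorem IV.2.** Let $K\ge0$ and $\hat K:=\max\{K,\sqrt\mu\}$. For HHB($K$),
$$R\le C\sqrt{\mu\hat K}\,L^{-1/4}.$$
If $\hat K\le cK_\star$, the bound is witnessed by a single solution that starts from rest.

*Proof.* We first work in units in which $K\le\varepsilon$. For $0<m\le\varepsilon^2$, set
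$$\alpha=m,\qquad P=\frac{\Gamma\varepsilon^2}{m},\qquad x_0^2=\frac P{m^2},\qquad\omega=\frac P\varepsilon,\qquad M=\varepsilon^{-2}.$$
Resets will occur at the times $j\pi$. We call $[j\pi,(j+1)\pi]$ a *flight* and $[j\pi-1,j\pi+1]$ a *collar*.

*Step 1: the curve.* Let $X$ solve $\ddot X+K\dot X+mX=0$ with $X(0)=1$, where $\dot X$ is set to zero at each time $j\pi$. Put $\rho=X(\pi)=1-O(m)$. Then $X(t+\pi)=\rho X(t)$, and $-\dot X\asymp mt$ on $(0,\pi)$. Condition 1 of Lemma IV.1 holds.

We use three local profiles on $|t|\le\pi-1$.

- The function $\zeta$ solves $\ddot\zeta+K\dot\zeta+\zeta=0$ with $\zeta(0)=1$ and $\dot\zeta(0)=0$.
- The spiral is $\Phi(\zeta)$, where $\Phi(z):=(1-z^2)^{2+2i}$.
- The function $\eta$ solves $\ddot\eta+K\dot\eta+m\eta+\omega^2\eta_+=0$, where $\eta_+=\max\{\eta,0\}$. It crosses zero at $t=-1/(2\omega)$ with velocity $v_0>0$, and its velocity is set to zero at $t=0$.

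Since $\eta$ is proportional to $v_0$, we can choose $v_0$ so that
$$\rho^2(\omega^2+m)\,\eta(0)\,\dot\eta(0^-)=-mx_0^2X(\pi)\dot X(\pi^-). \tag{15}$$
The right side has order $P$ and the left side has order $\omega v_0^2$, so $v_0^2\asymp\varepsilon$. Solving the piecewise linear equation shows that $|\eta|+|\dot\eta|\le C\sqrt\varepsilon$, and that $\eta>0$ only for $|t|\le C/\omega$. The quantity $\omega^2\eta_+\dot\eta$ is nonpositive outside $(-1/(2\omega),0)$. On that interval, its derivative is
$$\omega^2(\dot\eta^2+\eta\ddot\eta)\ge c\,\omega^2v_0^2\ge c\,\omega P. \tag{16}$$

Fix a smooth even cutoff $\chi\ge0$ that equals $1$ on $[-1,1]$, vanishes for $|t|\ge\pi-1$, and satisfies $\chi(t)+\chi(t-\pi)=1$ on $[0,\pi]$. Let $e_j$ be the standard basis of $\mathbb R^N$, indexed modulo $N$. With $t_j=t-j\pi$, define $y=(y_1,y_2,y_3,y_4)\in\mathbb R\times\mathbb C^N\times\mathbb R^N\times\mathbb R$ by
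$$\begin{aligned}
y_1&=\sum_j(-\rho)^j\chi(t_j)\zeta(t_j),&\qquad y_2&=c_2\sum_j\rho^j\chi(t_j)\Phi(\zeta(t_j))\,e_{\lfloor t/\pi\rfloor},\\
y_3&=c_3\sum_j\rho^j\chi(t_j)\zeta(t_j)\,e_j,& y_4&=\sum_j\rho^j\chi(t_j)\eta(t_j).
\end{aligned}$$
The absolute constants $c_2,c_3$ are chosen in Steps 2 and 3. Between resets, let
$$f_i=-\ddot y_i-K\dot y_i\quad(i\le3),\qquad f_4=-\ddot y_4-K\dot y_4-\omega^2(y_4)_+ .$$
On collars, $f_1=y_1$, $f_3=y_3$ and $f_4=my_4$. Outside collars, $y_4\le0$. We write $B_i$ for $B_{y_i}$.

The ratio $(1-\zeta^2)/\sin^2t$ is smooth in $(t,K)$ on the relevant range and equals $1$ at $K=0$. Hence $\Phi(\zeta)$ is $|\sin t|^{4+4i}$ times a smooth factor that is $1+O(K)$ in $C^3$. It follows that $f$ is continuous across resets, and that $y,f,\dot y,\dot f$ are $O(X)$. The components $y_4,f_4$ and their first derivatives are $O(\sqrt\varepsilon\,X)$.

The *limit curve* is obtained by setting $K=0$, $\rho=1$ and $\eta=0$. On it, $y_1=\cos t$ and $y_2=c_2\Phi(\cos t)e_{\lfloor t/\pi\rfloor}$.

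*Step 2: pairs in a common collar.* By scaling and symmetry, we may use the local profiles on $[-1,1]$. Put $\xi=1-\zeta^2$, $o=\Phi(\zeta)$, and
$$f_o=-\ddot o-K\dot o=\zeta\Phi'(\zeta)-\dot\zeta^2\Phi''(\zeta).$$
We have $|\Phi^{(k)}|\le C\xi^{2-k}$ for $k\le3$, $\dot\zeta^2=\xi(1+O(K))$, and $d(\dot\zeta^2)/d\zeta=2\ddot\zeta=O(1)$. Within one flight, $o$ and $f_o$ are therefore Lipschitz functions of the monotone quantity $\zeta$. For $s,t$ in the same flight, this gives
$$|B_2|+|\Delta y_2|^2+|\Delta f_2|^2\le Cc_2^2|\Delta\zeta|^2 .$$

For $s,t$ in different flights, the two spirals lie in orthogonal planes. Thus
$$B_2/c_2^2=E(t)-E(s)+\langle f_o(s),o(s)\rangle,\qquad E(t):=-\tfrac12|\dot o(t)|^2-K\int_0^t|\dot o|^2 .$$
Direct calculation gives
$$E=-16\zeta^2\xi^3+O(K\xi^3),\qquad\langle f_o,o\rangle=4\xi^3+O(K\xi^3).$$
The polynomial $\zeta^2\xi^3$ has first derivative $O(\xi^2)$ and bounded second derivative. Also, $\xi(t)^3\le C(\xi(s)^3+|\Delta\zeta|^2)$. Taylor's formula and Young's inequality then give $B_2/c_2^2\ge2\xi(s)^3-C|\Delta\zeta|^2$.

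Since $B_1=\frac12|\Delta\zeta|^2$, we can fix $c_2$ so small that
$$B_1+B_2\ge\begin{cases}c|\Delta\zeta|^2&\text{in the same flight},\\ c\left(|\Delta\zeta|^2+\xi(s)^3+\xi(t)^3\right)&\text{in different flights}.\end{cases} \tag{17}$$

We now verify (10). The terms $B_3=\frac12|\Delta y_3|^2$ and $B_4=\frac m2|\Delta y_4|^2$ cover their own components. Inequality (17) covers the first two components, except for $|\Delta f_2|^2/M$ in different flights. That term is at most $C\varepsilon^2(s^4+t^4)$. For such a pair, $|\Delta x|\ge cx_0m(s^2+t^2)$, so
$$\tfrac m4|\Delta x|^2\ge c\,\Gamma\varepsilon^2(s^4+t^4).$$
Hence (10) holds for large $\Gamma$.

*Step 3: the other pairs with $d\le N$.* Consider first the limit curve. The calculation leading to (17) holds on it for all $d\le N$, with $\zeta=\cos t$, because distinct flights in this range use distinct planes. Suppose that $s,t$ are not in a common collar.

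- If they lie within $\frac12$ of two distinct multiples of $\pi$, then $B_1+B_2\ge0$ and
$$B_3=c_3^2\left(\tfrac12\sin^2s-\tfrac12\sin^2t+\cos^2s\right)\ge\tfrac12c_3^2 .$$
- Otherwise, (17) gives $B_1+B_2\ge c\min\{1,d^2\}$. In the same flight, this is because their midpoint is at least $\frac12$ from both ends. In different flights, it is because one of them is more than $\frac12$ from every multiple of $\pi$.

In all cases $|B_3|\le Cc_3^2\min\{1,d^2\}$, since $\langle f_3,\dot y_3\rangle=-\frac d{dt}\frac12|\dot y_3|^2$. Fixing $c_3$ small gives $B^0\ge c\min\{1,d^2\}$, where $B^0$ denotes $B_y$ for the limit curve. For the same reason, $|B^0|\le C$ for all pairs.

Now return to the actual curve, and let $j=\lfloor s/\pi\rfloor$. We have $K\le\varepsilon$ and $\rho^{\pm N}=1+O(\varepsilon)$. Between $s$ and $t$, the functions $\rho^{-j}y_i$ and $\rho^{-j}f_i$ with $i\le3$, and their first derivatives, therefore differ by $O(\varepsilon)$ from those of the limit curve. Together with the bounds on $y_4$ and $f_4$, this gives
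$$|\rho^{-2j}B_y-B^0|\le C\varepsilon\min\{d,d^2\}\le C\delta\min\{1,d^2\}$$
for all $d\le N$. Hence $|B_y|\le CX(s)^2$. For small $\delta$, (11) holds whenever $s,t$ are not in a common collar.

Lemma IV.1 now provides a function $\phi_0$. Set
$$\phi=\phi_0+\tfrac12\omega^2(y_4)_+^2\in\mathcal F_{m/8,\,3\omega^2}.$$
Its minimizer is the origin. Our curve satisfies (1) between resets and has zero velocity after each reset.

*Step 4: the resets are admissible.* All flights are scaled isometric copies of the first, so consider $0<t<\pi$. Write
$$\Pi=\Pi_0+\omega^2(y_4)_+\dot y_4,\qquad \Pi_0=mx\dot x+\langle f,\dot y\rangle .$$
Here $mx\dot x\le-cPt$, and $\langle f_i,\dot y_i\rangle\le Ct$ for each $i$. For $i\le3$, the latter holds because $|\dot y_i|\le Ct$. For $i=4$ and $t\le1$, the term $m\eta\dot\eta$ is nonpositive while $\eta>0$, and $|\eta|\le Ct$ afterward. For $i=4$ and $t\geq1$, the term is bounded.

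Since $P\ge\Gamma$ is large, $\Pi_0<0$ on $(0,\pi)$. Thus $\Pi<0$ up to time $\pi-1/(2\omega)$. On the remaining interval, $|\dot\Pi_0|\le CP$, so (16) shows that $\Pi$ is strictly increasing. The velocities $\dot y_1,\dot y_2,\dot y_3$ vanish at $\pi$, so (15) gives $\Pi(\pi^-)=0$.

The curve is therefore a solution of HHB($K$) whenever $\underline T\le\pi$. It starts from rest and shows that $R\le Cm$.

*Step 5: rescaling.* Treat $\delta,\Gamma,\varepsilon_0$ as absolute constants. Given the original parameters, choose
$$\lambda=c_1(\mu/\hat K)^{1/2}L^{1/4},\qquad\varepsilon=\frac{3\hat K}{\lambda},\qquad m=\frac{8\mu}{\lambda^2}.$$
Then $m\le\varepsilon^2$ and $K/\lambda\le\varepsilon$. For small $c_1$, we have $3\lambda^2\omega^2\le L$ and $\lambda\underline T\le\pi$.

Moreover, $\varepsilon=(3/c_1)(\hat K/K_\star)^{3/2}$, which is at most $\varepsilon_0$ when $\hat K\le cK_\star$. In that case the construction gives $R\le C\lambda m\le C\sqrt{\mu\hat K}L^{-1/4}$. Otherwise Lemma II.1, whose example also applies when $K=0$, gives $R\le4\mu/\hat K\le C\sqrt{\mu\hat K}L^{-1/4}$. ∎

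## V. Consequences for Tuning

*Proof of Theorem II.1.* The upper bounds on $R$ follow from Lemma II.1 and Theorems IV.1 and IV.2. For HiHB, $a\ge1/\overline K$, so Lemma III.1 gives $R\ge\mu/(4\overline K)$. The other lower bounds follow from Theorem III.1, since $K^2/\sqrt L\ge\mu/K$ exactly when $K\ge K_\star$.

For HHB with $K>\sqrt L$, apply Theorem III.1 with $K^2$ in place of $L$. Its proof uses the timer only through the conclusion of Lemma II.2, which remains true when $L$ is increased. ∎

Lemmas II.1 and III.1 show that HB($K$) has $R\asymp\mu/K$ for $K\ge\sqrt\mu$. Comparing with Theorem II.1, in its stated ranges, gives three conclusions.

1. Switching preserves the order of the rate of HB($\underline K$) if and only if $\underline K\ge c\min\{\overline K,K_\star\}$ for a fixed $c>0$. When $\overline K\le K_\star$, it has the same worst-case order as applying the larger damping at all times.
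2. Resets preserve the order of the rate of HB($K$), for $K\geq\sqrt\mu$, if and only if $K\ge cK_\star$ for a fixed $c>0$.
3. The best rate of HHBM over all $K$ has order $\mu^{2/3}L^{-1/6}$. This order is attained if and only if $K\asymp K_\star=(L/\mu)^{1/6}\sqrt\mu$.

The corresponding time constants are as follows.

| System | Order of $\sqrt L/R$ |
|---|---|
| HB($\sqrt\mu$) | $(L/\mu)^{1/2}$ |
| HHB($K_\star$), or HiHB($K_\star,\overline K$) with $\overline K\le\sqrt L$ | $(L/\mu)^{2/3}$ |
| HHB($\sqrt\mu$) | between $(L/\mu)^{3/4}$ and $L/\mu$ |

We have not determined the exact order of $R$ for HHB($K$) when $K\ll K_\star$, or for HiHB when $\underline K\ll K_\star\ll\overline K$. The three conclusions above do not depend on these cases. Our slow objectives are non-quadratic, and their dimension grows with $L/\mu$, so the results are compatible with the favorable experiments in [2]. For HiHB, the worst case is taken over all solutions of the inclusion, including those that slide along $\Pi=0$.
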